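\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MUC}{\textnormal{\textsc{Min-UnCoverage}}}
\newcommand{\CSP}{\textnormal{\textsc{Min-Unsat CSP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\occ}{\operatorname{occ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}

\title{Minimizing Uncovered Elements under Bounded\\ Semi-Ladder Index: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
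\maketitle

\begin{abstract}
In weighted \MUC{}, the elements of a set system carry positive rational
weights, and we choose at most $k$ sets so that as little weight as possible
remains uncovered. Kar, Saha, and Sahu gave a deterministic
$(1+\eps)$-approximation, for $0<\eps\le1$, on set systems of semi-ladder index
at most $d$. It takes $(dk/\eps)^{O((d^2k/\eps)\log(2k/\eps))}N^{O(1)}$ time on
inputs of size $N$. Their proof depends on the net theorem for bounded VC
dimension and on a parameterized \textsc{Set Cover} algorithm that computes the
nets.

We give a short, self-contained proof that needs neither result. Our algorithm
branches on the parts of a greedy partition, and a geometric series bounds the
number of branches. Under the same assumptions, the running time improves to
$(2k^3/\eps)^{kd}N^{O(1)}$.
\end{abstract}

\section{Introduction}

A choice of $k$ sets can be judged by the weight it covers or by the weight it
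misses. The second measure is much more demanding to approximate when the
optimum covers almost everything. In particular, any finite ratio forces the
algorithm to find a complete cover by $k$ sets whenever there is one.
Approximating the missed weight, a problem called \MUC{}, is therefore at least
as hard as solving \textsc{Set Cover} exactly. It is natural to seek
approximation schemes on those classes of set systems where \textsc{Set Cover}
is fixed-parameter tractable (FPT).

\paragraph*{Structural restrictions.}
One such class consists of the set systems of bounded semi-ladder
index~\cite{FPST,Gui}. A semi-ladder is a sequence of set--element pairs in
which each set misses its own element and contains all earlier elements. The
index is the greatest length of such a sequence. It is bounded when the sets
are small, when the elements have small frequency, and more generally when the
incidence graph excludes a fixed biclique.

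Kar, Saha, and Sahu~\cite[Theorem~5.4]{KSS} proved that weighted \MUC{} has a
deterministic efficient parameterized approximation scheme (EPAS) on instances
of semi-ladder index at most $d$, with parameter $k+d$. This is their most
general approximation result for coverage, and it is the theorem we reprove.

\paragraph*{Our results.}
For semi-ladder index at most $d$, positive rational weights, and
$0<\eps\le1$, we obtain a deterministic $(1+\eps)$-approximation in time
\[
  (2k^3/\eps)^{kd}N^{O(1)}
\]
(Theorem~\ref{thm:main}). This implies the theorem of Kar et al., including its
running time, and removes $1/\eps$ from the exponent. The proof invokes no
outside result.

The proof of Kar et al.\ is the only earlier one we know. For each of the $k$
positions in the solution, it stores a skeleton of required elements and
intersects all sets containing that skeleton. It then branches over a weighted
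net for the elements outside these intersections. The net is required to have
size bounded in terms of $k$, $d$, and $\eps$. This step is imported from Kundu
et al.~\cite{KSSU} and rests on three facts: the semi-ladder index bounds the
VC dimension, bounded VC dimension gives small nets~\cite{HW}, and Guillemot's
exact \textsc{Set Cover} algorithm~\cite{Gui} can be used to find one. It also
dominates the running time.

We show that bounded branching is unnecessary, so all three facts can be
dropped. Our algorithm keeps a family of possible sets for each position and
splits the useful members of that family greedily, by most frequent uncovered
element. The number of parts may grow with the input, but their sizes obey a
geometrically decreasing bound, and this suffices to count the recursive calls.
We also work directly with the elements missed by the current solution, which
removes the skeletons and intersections. The semi-ladder index is then used
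only once, to bound the recursion depth.

The same algorithm gives the separate unit-weight scheme for $K_{d,d}$-free
instances in~\cite[Theorem~A.5]{KSS}, now with weights
(Corollary~\ref{cor:kdd}). The remaining approximation scheme of~\cite{KSS}
concerns Boolean constraints of bounded arity. Its proof is already elementary,
and we give a faster variant in an appendix. Table~\ref{tab:results} compares
the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Problem and restriction} & \textbf{Kar et al.~\cite{KSS}} & \textbf{This paper}\\
\midrule
coverage, semi-ladder index $\le d$
 & $(dk/\eps)^{O((d^2k/\eps)\log(2k/\eps))}$
 & $(2k^3/\eps)^{kd}$ (Thm.~\ref{thm:main})\\
coverage, $K_{d,d}$-free
 & $(dk/\eps)^{O(dk)}$, unit weights
 & $(2k^3/\eps)^{2kd}$ (Cor.~\ref{cor:kdd})\\
Boolean CSP, arity $\le d$
 & $(dk/\eps)^{O(k)}$
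 & $(17d/\eps)^{k}$ (Thm.~\ref{thm:csp})\\
\bottomrule
\end{tabular}
\caption{Running times of deterministic $(1+\eps)$-approximations for
$0<\eps\le1$, with at most $k$ sets or true variables. Factors $N^{O(1)}$ are
omitted. Unless marked, entries allow positive rational weights.}
\label{tab:results}
\end{table}

\paragraph*{Related work.}
Several ingredients of our proof are known. The averaging argument in
Lemma~\ref{lem:approx} is due to Kar et al.~\cite{KSS}; we apply it to a
different set of elements. Branching on which of the $k$ sets must contain an
element appears in the work of Langerman and Morin~\cite{LM},
Guillemot~\cite{Gui}, and Kundu et al.~\cite{KSSU}. Lemma~\ref{lem:depth} is
the depth bound of that line of work, proved through the observation of
Fabia\'nski et al.~\cite{FPST} that successive candidates and the witnesses
against them form a semi-ladder. Abbasi et al.~\cite{ABB} use a metric version
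of this idea, with randomly sampled witnesses, for clustering. Skowron and
Faliszewski~\cite{SF} sample uncovered elements in their randomized scheme for
unit weights and bounded frequency.

Lemma~\ref{lem:greedy} is the classical analysis of greedy
covering~\cite{Joh,Lov}. The elements it picks form a net of logarithmic size,
and greedy covering is a familiar deterministic substitute for
sampling~\cite{CF}. Our contribution is to recurse on the parts of the greedy
partition and to count the resulting calls as in Lemma~\ref{lem:count}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:epas} contains
the algorithm and the whole proof, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:csp}, on which nothing else depends, treats bounded arity.

\section{Preliminaries}
\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$ and $w(Y)=\sum_{u\in Y}w(u)$.

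\begin{definition}[\MUC]
The input consists of a finite set $U$, a family $\cS\subseteq2^U$, weights
$w\colon U\to\mathbb Q_{>0}$, and an integer $k\ge0$. A solution is a subfamily
$\mathcal A\subseteq\cS$ of at most $k$ sets, and its value is
$w(U\setminus\bigcup\mathcal A)$. The least value of a solution is denoted by
$\OPT$.
\end{definition}

The \emph{incidence graph} of the instance is the bipartite graph on $\cS$ and
$U$ whose edges record membership.

\begin{definition}[Semi-ladder index~\cite{FPST}]
Sets $S_1,\ldots,S_\ell\in\cS$ and elements $u_1,\ldots,u_\ell\in U$ form a
\emph{semi-ladder of order $\ell$} if
\[
  u_r\notin S_r\quad\text{for all }r,
  \qquad
  u_r\in S_s\quad\text{for all }r<s.
\]
The \emph{semi-ladder index} of the instance, or of its incidence graph, is the
largest such $\ell$.
\end{definition}

These conditions already force the sets to be distinct and the elements to be
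distinct.

An EPAS parameterized by $k+d$ finds, for any given $\eps>0$, a solution of
value at most $(1+\eps)\OPT$ in time $f(k,d,1/\eps)N^{O(1)}$, where $f$ is
computable. Here $N$ is the length of the input, with the weights and the
rational number $\eps$ written in binary. It suffices to treat $\eps\le1$.

\section{A Greedy EPAS for Weighted \textsc{Min-UnCoverage} with Bounded Semi-Ladder Index}
\label{sec:epas}

Let $(U,\cS,w,k)$ have semi-ladder index at most $d$, and suppose that $k\ge1$
and $\cS\ne\emptyset$. Let $0<\eps\le1$ and put $\delta=\eps/(2k)$.

\paragraph*{Algorithmic idea.}
A call receives nonempty families $\cP_1,\ldots,\cP_k\subseteq\cS$, which
represent the guess that the $i$th optimum set lies in $\cP_i$. It takes one
arbitrary set from each family as a candidate solution. Let $W$ be the set of
elements that this candidate misses, and call a set $S$ \emph{heavy} if
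\[
  w(S\cap W)>\delta\,w(W).
\]
If no optimum set is heavy, the candidate is good enough. To handle the other
case, the call partitions the heavy members of each $\cP_i$ so that the sets in
each part share an element of $W$, and it tries each part in place of $\cP_i$.

\begin{algorithm}[H]
\caption{$\textsc{Branch}(\cP_1,\ldots,\cP_k)$}
\label{alg:branch}
\begin{algorithmic}[1]
\State Pick any $A_i\in\cP_i$ for each $i\in[k]$, and record the candidate $\{A_1,\ldots,A_k\}$
\State $W\gets U\setminus(A_1\cup\cdots\cup A_k)$
\For{$i\gets1$ to $k$}
  \State $\cH\gets\{S\in\cP_i: w(S\cap W)>\delta\,w(W)\}$
  \While{$\cH\ne\emptyset$}
    \State Pick $u\in W$ lying in the largest number of members of $\cH$
    \State $\cQ\gets\{S\in\cH:u\in S\}$
    \State $\textsc{Branch}(\cP_1,\ldots,\cP_{i-1},\cQ,\cP_{i+1},\ldots,\cP_k)$
    \State $\cH\gets\cH\setminus\cQ$
  \EndWhile
\EndFor
\end{algorithmic}
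\end{algorithm}

All variables are local to a call. We run $\textsc{Branch}(\cS,\ldots,\cS)$ and
output the best recorded candidate. The first two lemmas show, in particular,
that every call is well defined and that the recursion tree is finite.

\begin{lemma}[Greedy partition]
\label{lem:greedy}
Fix a call and an index $i$, and let $\cQ_0,\cQ_1,\ldots$ be the successive
values of $\cQ$. These families are nonempty, they partition the heavy members
of $\cP_i$, and $|\cQ_j|\le(1-\delta)^j|\cP_i|$.
\end{lemma}

\begin{proof}
All members of $\cH$ are heavy. Hence, while $\cH\ne\emptyset$, we have
$W\ne\emptyset$ and
\[
  \sum_{v\in W}w(v)\,\bigl|\{S\in\cH:v\in S\}\bigr|
  =\sum_{S\in\cH}w(S\cap W)
  >\delta\,|\cH|\,w(W).
\]
So the chosen element $u$ lies in more than $\delta|\cH|$ members of $\cH$.
Each iteration therefore removes more than a $\delta$-fraction of $\cH$, until
nothing is left. The family $\cQ_j$ is contained in what remains after $j$
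iterations.
\end{proof}

\begin{lemma}[Recursion depth]
\label{lem:depth}
Every call has depth at most $kd$, where the initial call has depth zero.
\end{lemma}

\begin{proof}
Follow a path down the recursion tree, fix $i\in[k]$, and consider the steps
that replace the $i$th family. At the $r$th such step, let $S_r$ be the
caller's set $A_i$ and let $u_r$ be the chosen element. Then $u_r\notin S_r$,
because $u_r\in W$. After this step, every member of the $i$th family contains
$u_r$. The family only shrinks along the path, so $u_r\in S_s$ for all $s>r$.
These pairs form a semi-ladder, and thus each of the $k$ families is replaced
at most $d$ times.
\end{proof}

\begin{lemma}[Approximation guarantee]
\label{lem:approx}
Some recorded candidate has value at most $(1+\eps)\OPT$.
\end{lemma}

\begin{proof}
Write an optimum solution as $O_1,\ldots,O_k$, padding it with arbitrary
members of $\cS$ if necessary (repeats are allowed). Take a deepest call in
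which $O_i\in\cP_i$ for all $i$. One exists because the initial call has this
property. No $O_i$ is heavy in this call: otherwise $O_i$ would lie in a part
$\cQ_j$ of Lemma~\ref{lem:greedy}, and the corresponding child would have the
same property. Each element of $W$ is either missed by the optimum or contained
in some $O_i$, so
\[
  w(W)\le\OPT+\sum_{i=1}^k w(O_i\cap W)\le\OPT+\frac\eps2\,w(W).
\]
The candidate of this call thus has value
$w(W)\le\OPT/(1-\eps/2)\le(1+\eps)\OPT$, where the last step uses $\eps\le1$.
\end{proof}

It remains to count the calls. A call may have many children, but the later
ones receive small families. We therefore measure a call by the sizes of its
families. Taking their geometric mean makes the initial measure $|\cS|$,
whereas their product would give $|\cS|^k$.

\begin{lemma}[Number of calls]
\label{lem:count}
There are at most $2(2k^3/\eps)^{kd}|\cS|$ calls.
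\end{lemma}

\begin{proof}
Give each call the measure $\mu=(|\cP_1|\cdots|\cP_k|)^{1/k}\ge1$. By
Lemma~\ref{lem:greedy}, the child that replaces $\cP_i$ by $\cQ_j$ has measure
at most $(1-\delta)^{j/k}\mu$. Since $1-\delta\le(1-\delta/k)^k$, the measures
of all children of the call sum to at most
\[
  k\sum_{j\ge0}\Bigl(1-\frac\delta k\Bigr)^{j}\mu=B\mu,
  \qquad\text{where }B=\frac{k^2}{\delta}=\frac{2k^3}{\eps}\ge2.
\]
The initial call has measure $|\cS|$. Hence the calls at depth $t$ have total
measure at most $B^t|\cS|$, and so there are at most $B^t|\cS|$ of them. By
Lemma~\ref{lem:depth}, the total number of calls is at most
$\sum_{t=0}^{kd}B^t|\cS|\le2B^{kd}|\cS|$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $d\ge0$. On instances of semi-ladder index at most $d$, weighted \MUC{} has
a deterministic EPAS parameterized by $k+d$. For $0<\eps\le1$, it runs in time
$(2k^3/\eps)^{kd}N^{O(1)}$. For $d=0$, an optimum can be found in $O(N)$ time.
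\end{theorem}

\begin{proof}
If $k=0$, return the empty family, and if $k\ge|\cS|$, return $\cS$. Now let
$1\le k<|\cS|$. If $d=0$, no set misses any element, so any single set is
optimal. Otherwise, run Algorithm~\ref{alg:branch}. Every candidate has at most
$k$ sets, and Lemma~\ref{lem:approx} gives the approximation ratio.

A call makes at most $k|\cS|$ iterations of the while loop. Apart from
recursion, it only scans the input and compares rational numbers of polynomial
bit length, which takes $N^{O(1)}$ time. Lemma~\ref{lem:count} now gives the
running time.
\end{proof}

This bound implies the one in~\cite[Theorem~5.4]{KSS}. Indeed, let $d,k\ge1$.
If $dk/\eps\ge2$, then $(2k^3/\eps)^{kd}\le(dk/\eps)^{4kd}$, and
$kd\le(d^2k/\eps)\log_2(2k/\eps)$. Otherwise $d=k=1$ and $\eps>1/2$, so the
factor is less than $4$.

\begin{corollary}
\label{cor:kdd}
Let $d\ge1$ and $0<\eps\le1$. If the incidence graph has no $K_{d,d}$ subgraph,
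then weighted \MUC{} has a deterministic $(1+\eps)$-approximation running in
time $(2k^3/\eps)^{2kd}N^{O(1)}$.
\end{corollary}

\begin{proof}
In a semi-ladder of order $2d$, each of the last $d$ sets contains each of the
first $d$ elements, which gives a $K_{d,d}$. The index is therefore less than
$2d$, as observed in~\cite{KSS,KSSU}, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under bounded semi-ladder index, the deterministic EPAS for weighted \MUC{}
follows from two averaging arguments, a depth bound, and a geometric series.
Algorithm~\ref{alg:branch} does not need to know $d$. It returns a
$(1+\eps)$-approximation on every set system, and the semi-ladder index enters
only through its running time.

\paragraph*{AI disclosure.}
The proofs and text of this paper were produced by Claude, an AI system made by
Anthropic.

\begin{thebibliography}{99}\small

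\bibitem{ABB}
F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi,
D.~Marx, R.~Sharma, and J.~Spoerhase.
Parameterized approximation schemes for clustering with general norm objectives.
In \emph{FOCS}, 2023. arXiv:2304.03146.

\bibitem{CF}
B.~Chazelle and J.~Friedman.
A deterministic view of random sampling and its use in geometry.
\emph{Combinatorica}, 10:229--249, 1990.

\bibitem{FPST}
G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk.
Progressive algorithms for domination and independence.
In \emph{STACS}, 2019. arXiv:1811.06799.

\bibitem{Gui}
S.~Guillemot.
Parameterized covering in semi-ladder-free hypergraphs.
arXiv:2311.00466, 2023.

\bibitem{HW}
D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{Joh}
D.~S. Johnson.
Approximation algorithms for combinatorial problems.
\emph{J. Comput. Syst. Sci.}, 9:256--278, 1974.

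\bibitem{KSS}
R.~Kar, S.~Saha, and A.~Sahu.
Parameterized approximation for minimizing uncovered elements and unsatisfied
constraints. arXiv:2611.17951, 2026.

\bibitem{KSSU}
M.~Kundu, S.~Saha, S.~Saurabh, and A.~Upasana.
Fixed budget vs.\ covering target: The partial set cover boundary for bounded
VC-dimension. arXiv:2608.03801, 2026.

\bibitem{LM}
S.~Langerman and P.~Morin.
Covering things with things.
\emph{Discrete Comput. Geom.}, 33:717--729, 2005.

\bibitem{Lov}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
\emph{Discrete Math.}, 13:383--390, 1975.

\bibitem{Man}
P.~Manurangsi.
A note on Max $k$-Vertex Cover: Faster FPT-AS, smaller approximate kernel and
improved approximation. In \emph{SOSA}, 2019.

\bibitem{SF}
P.~Skowron and P.~Faliszewski.
Chamberlin--Courant rule with approval ballots: Approximating the MaxCover
problem with bounded frequencies in FPT time.
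\emph{J. Artif. Intell. Res.}, 60:687--716, 2017.

\end{thebibliography}

\appendix

\section{An Improved EPAS for Weighted \textsc{Min-Unsat CSP} with Bounded Arity}
\label{sec:csp}

In weighted arity-$d$ \CSP{}, we are given Boolean variables $X$, an integer
$k\ge0$, and constraints with positive rational weights $w$. Each constraint
involves at most $d$ variables and is given by a list of its satisfying or its
falsifying tuples. We identify an assignment with its set of true variables.
The task is to find an assignment of size at most $k$ that violates the least
total weight, again denoted by $\OPT$. We may assume that $k\le|X|$.

Kar et al.~\cite[Theorem~3.4]{KSS} repeatedly set to true one variable that
occurs in violated constraints of large total weight. We modify their algorithm
by guessing several such variables at once. Enumerating subsets of the
highest-ranked objects is a known technique for the maximization
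objective~\cite{Man,SF}.

\paragraph*{The recursive algorithm.}
Put $r=\lceil2d/\eps\rceil$ and start with $A=\emptyset$. A call on $A$ records
$A$ and computes the set $W$ of constraints that $A$ violates. For
$x\in X\setminus A$, let $\occ(x)$ be the total weight of the constraints in
$W$ that involve $x$. The call lists $X\setminus A$ in nonincreasing order of
$\occ$. For each $1\le s\le k-|A|$, it then recurses on $A\cup T$ for every set
$T$ of $s$ variables whose positions in the list are at most $rs$. The output
is the best recorded assignment.

\begin{theorem}
\label{thm:csp}
For $d\ge1$ and $0<\eps\le1$, weighted arity-$d$ \CSP{} has a deterministic
$(1+\eps)$-approximation running in time $(17d/\eps)^kN^{O(1)}$.
\end{theorem}

\begin{proof}
Let $O$ be an optimum assignment, and take a call with $A\subseteq O$ and $|A|$
as large as possible. Let $y_1,\ldots,y_t$ be the variables of $O\setminus A$
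in list order, so $t\le k-|A|$. Each $y_s$ has position greater than $rs$, since
otherwise the algorithm would recurse on
$A\cup\{y_1,\ldots,y_s\}\subseteq O$. Hence $\occ(y_s)$ is at most the average
of $\occ$ over positions $r(s-1)+1,\ldots,rs$. These blocks are disjoint, and
each constraint involves at most $d$ variables, so
\[
  \sum_{s=1}^t\occ(y_s)\le\frac1r\sum_{x\in X\setminus A}\occ(x)
  \le\frac dr\,w(W)\le\frac\eps2\,w(W).
\]
A constraint in $W$ that involves no $y_s$ is also violated by $O$. Thus
$w(W)\le\OPT+(\eps/2)w(W)$, which gives $w(W)\le(1+\eps)\OPT$.

A call with $|A|=a$ is reached by steps whose positive sizes sum to $a$. There
are at most $2^a$ such sequences of sizes, and at most
$\binom{rs}{s}\le(er)^s$ choices for a step of size $s$. The number of calls is
therefore at most $\sum_{a=0}^k(2er)^a\le2(17d/\eps)^k$, using $r\le3d/\eps$.
Each call is generated and processed in polynomial time.
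\end{proof}

\end{document}
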